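# WHILE THE MIND IS STILL CHANGING: OPTIMAL DIAGNOSTIC COST WITHOUT STABLE EPISODES

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal or a recording channel can change while an interface is still diagnosing it, and one probe can affect the response to the next. The stable-episode optimality theorem of *Let Me Change My Mind* excludes both effects. We determine the optimal leading-order cost when both are present. The latent state is a hidden Markov chain whose rates vanish on arbitrary, possibly different, scales. Outcomes have hidden, protocol-dependent carryover, and the action must be correct when it is taken. Under forgetting, separation, and settling conditions, the optimal cost is the value of a fully observed control problem with one constraint for each competing *path* of states. One policy attains this value, uniformly over retained beliefs. The stable theorem is a special case. We evaluate the cost explicitly for rare departures from the true state and for recording changes during diagnosis. In the original noisy-channel example, reuse loses its entire leading-order benefit unless the recording hazard is polynomially small in the target error.

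## 1 Introduction

Evidence about a user can go out of date while it is being collected. A controller that has ruled out every fixed wrong hypothesis may still be wrong, because the observations also fit a history in which the recording shifted or the user reconsidered a moment ago. Such histories matter even when they are unlikely to occur: a guarantee at error level $\delta$ must account for explanations whose probability is far below one but above $\delta$.

Anonymous (2027, Theorem 2) gives the cost of a correct action after a change. Write $L=\log(1/\delta)$. Suppose that the retained belief gives state $j$ mass $\delta^{\kappa(j)+o(1)}$ and gives the true state $h$ mass bounded away from zero. The optimal expected cost is then $LV_h(\kappa)+o(L)$, where

$$V_h(\kappa)=\min_{x\ge0}\Big\{\sum_\sigma c_\sigma x_\sigma:\ \sum_\sigma x_\sigma d_\sigma(h,j)\ge[1-\kappa(j)]_+\quad\forall j\in\mathrm{Alt}(h)\Big\}.\tag{1}$$

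Here $c_\sigma$ is the cost of protocol $\sigma$, $d_\sigma$ is its KL divergence, and $\mathrm{Alt}(h)$ contains the states that require another action. The theorem assumes a constant state and conditionally independent protocols.

We remove both assumptions and keep matching upper and lower bounds (Theorem 1). The state may change unboundedly often during diagnosis, and the correct action may change with it. No relation is imposed between $\delta$ and the speed at which the rates vanish, and no scaling is imposed on the retained belief.

The answer differs from (1) in three ways. The hazard of change caps the value of retained evidence. A state that prescribes the *same* action may have to be ruled out. When changes occur on the time scale of diagnosis, an expected passage time replaces the linear program.

## 2 Related Work

Program (1) descends from Chernoff (1959), and the pilot-then-allocate construction from Kiefer and Sacks (1963). Naghshvar and Javidi (2013) study the Bayesian problem. Nitinawarat and Veeravalli (2013) allow unequal costs and dependence on the previous, observed outcome. Degenne and Serré (2026) identify the leading constant for general models with independent observations, using rates defined through blocks. Second-order terms are studied by Keener (1984), Lalley and Lorden (1986), and Peng and Cheng (2026). In all of these works the hypothesis is fixed.

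For hidden dynamics without a choice of experiment, Fuh (2003) treats sequential tests, Dayanik and Yamazaki (2022) treat detection and identification of changes, and Khasminskii and Zeitouni (1996) treat filtering under rare transitions. Veeravalli et al. (2024) choose experiments to detect a single change. Hou et al. (2024) study best-arm identification in piecewise stationary bandits. We know of no earlier exact leading-order cost for controlled identification of the current action of a repeatedly switching hidden state.

Several of our tools are borrowed. Minimum-cost paths approximate filters in Viterbi (1967) and Hijab (1984), and shortest-route prices for rare transitions follow Freidlin and Wentzell (1984). The convexity argument for Proposition 1 is in the tradition of Platzman (1980). Our policy uses the control-with-a-guide idea of Krasovskii and Subbotin (1988). Turning a test into a certificate by completing its shortfall appears, for a fixed hypothesis, in Peng and Cheng (2026).

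## 3 Model: Hidden Change, Carryover, and Evidence Rates

Let $\mathcal H$ contain $m$ states, let $a^\star$ be a nonconstant action map, and let $\mathrm{Alt}(h)=\{j:a^\star(j)\ne a^\star(h)\}$. The hidden state $H_t$ is a continuous-time Markov chain, unaffected by the controller. Its initial law $\pi$ is the retained belief. Its generator $Q$ has off-diagonal rates $q(i,j)\le\lambda$, where $\lambda\in(0,1)$. We write $\mathbb E_h$ for expectation given $H_0=h$, and $|\cdot|$ for the maximum norm.

**Protocols with hidden carryover.** Each protocol $\sigma$ in a finite library lasts $c_\sigma>0$ and has finitely many outcomes. Protocols run back to back, and cost is elapsed time. A second hidden variable, in a finite set $\mathcal X$, represents carryover such as fatigue or a lapse of attention. If $\sigma$ starts in state $h$ with carryover $x$, it produces outcome $y$ and new carryover $x'$ with probability $P_h^{\sigma y}(x,x')$. The initial carryover may be correlated with $H_0$; their joint law is part of the prior.

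A *word* $w$ is a sequence of protocol–outcome pairs, and $P_h^w$ is the corresponding matrix product.

**(A1) Forgetting.** No $P_h^{\sigma y}$ has a zero row. For some $s_0\ge1$, every $h$, and every word $w$ of length $s_0$, all rows of $P_h^w$ have the same support.

This holds for independent protocols with common support ($|\mathcal X|=1$) and for strictly positive matrices. It also holds for the observation model of Nitinawarat and Veeravalli (2013), where $x$ is the previous outcome.

**Correctness at the time of action.** A *decision time* is the end of a protocol. A policy selects protocols adaptively, possibly at random, and returns $\widehat a$ at a decision time $C$. It is *Bayes-$\delta$-correct* if $C<\infty$ almost surely and

$$\Pr\nolimits_\pi\big(\widehat a\ne a^\star(H_C)\big)\le\delta.\tag{2}$$

Thus at least one protocol is run, which excludes acting at the very instant for which $\pi$ was specified. In a stable model this convention changes the optimal cost by at most $c_{\max}=\max_\sigma c_\sigma$.

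**Attainable evidence rates.** Let $\nu_0$ be uniform on $\mathcal X$, and put

$$p_h(w)=\nu_0P_h^w\mathbf 1,\qquad \ell_h(w)=\Big(\log\frac{p_h(w)}{p_j(w)}\Big)_{j\in\mathcal H}.$$

A *design of length $t$* is an adaptive, possibly randomized rule whose word consists of the protocols started in $[0,t)$. Let $\mathcal D_h(t,\nu)$ be the polytope of vectors $\mathbb E\,\ell_h(w)$ over these designs, when the state is frozen at $h$ and the initial carryover has law $\nu$.

**Proposition 1 (Rate sets).** *Under (A1) there are constants $b_0,B$ and compact convex sets $\mathcal D_h\subset[0,b_0]^{\mathcal H}$ such that $\mathcal D_h(t,\nu)$ is within Hausdorff distance $B$ of $t\mathcal D_h$, for all $h$, $t>0$, and $\nu$.*

Without carryover, $\mathcal D_h=\operatorname{conv}\{d_\sigma(h,\cdot)/c_\sigma\}$.

**(A2) Separation.** For every $j\ne h$, some $v\in\mathcal D_h$ has $v(j)>0$.

For independent protocols this says that some protocol distinguishes each pair of states. By convexity, we can fix $\mu>0$ and $\bar v_h\in\mathcal D_h$ with $\bar v_h(j)\ge\mu$ for all $j\ne h$.

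## 4 What Must Be Ruled Out When the State Can Move?

### 4.1 Competing paths

Give initial state $j$ the price $\alpha(j)=-\log\pi(j)$, and a jump $i\to j$ the price $-\log q(i,j)$. Infinite prices are allowed. Let $\beta(i,j)$ be the least total price of a route from $i$ to $j$, with $\beta(i,i)=0$, and let $\beta(i,S)=\min_{j\in S}\beta(i,j)$. The price of a change of action is

$$\rho(h)=\beta(h,\mathrm{Alt}(h)).$$

**(A3) Settling.** Fix $\eta_0\in(0,1)$ and $A_0<\infty$. Each state is either *settled*, with $\rho(h)\ge(1+\eta_0)L$, or *unsettled*, with $\rho(h)\le(1-\eta_0)L$. From every state, the expected time to reach a settled state is at most $A_0L$.

A hesitating user may therefore change goals repeatedly before settling. If no transition changes the action, (A3) holds automatically.

A *rate process* is a measurable map $s\mapsto v_s\in[0,b_0]^{\mathcal H}$. A *candidate path* $\xi$ on $[0,t]$ has states $j_0,\dots,j_J$ and jump times $0\le t_1\le\dots\le t_J\le t$. Define

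$$I(\xi)=\alpha(j_0)+\sum_{i=1}^J\log\frac1{q(j_{i-1},j_i)}+\int_0^tv_s(\xi_s)\,ds,\qquad z_t(j)=\inf_{\xi:\,j_J=j}I(\xi).\tag{3}$$

Thus $z_t(j)$ is the cost of the cheapest explanation that ends in $j$. Time $t$ is *$L'$-certified* if $H_t$ is settled and $z_t(j)\ge L'$ for all $j\in\mathrm{Alt}(H_t)$.

A *plan* observes the chain directly. It consists of rates $v_t\in\mathcal D_{H_t}$ and a stopping time $T$, given as measurable nonanticipating functionals of the path and of an independent random seed. Set

$$W(h)=\inf\big\{\mathbb E_hT:\ T\text{ is almost surely }L\text{-certified}\big\}.\tag{4}$$

This problem has no hidden variables and no observation noise. Lemma 2 below shows that $W(h)=O(L)$.

### 4.2 Leading-order optimality

**Theorem 1 (Optimality under hidden change and carryover).** *Fix an observation model satisfying (A1)–(A2), an action map, and $\eta_0,A_0$. There is a function $\varepsilon(\delta,\lambda)$, tending to zero as $(\delta,\lambda)\to(0,0)$, with the following property. For all sufficiently small $\delta,\lambda$, every prior, and every generator with rates at most $\lambda$ that satisfies (A3):*

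*(i) Every Bayes-$\delta$-correct policy satisfies, for all $h$ with $\pi(h)>0$,*

$$\mathbb E_hC\ \ge\ W(h)-\varepsilon(\delta,\lambda)L/\pi(h).$$

*(ii) One Bayes-$\delta$-correct policy satisfies, for all such $h$ simultaneously,*

$$\mathbb E_hC\ \le\ W(h)+\varepsilon(\delta,\lambda)L/\pi(h).$$

*In particular, the optimal cost is $W(h)+o(L)$ whenever $\pi(h)$ is bounded away from zero. The optimal Bayes cost is $\sum_h\pi(h)W(h)+o(L)$, uniformly over all priors.*

The main step shows that, under any sampling rule, the negative log posterior follows (3) for suitable rates $v_t\in\mathcal D_{H_t}$. A correct policy therefore yields a plan. Conversely, a controller can follow a plan without seeing the state, although it may misidentify the state many times. Appendix A contains the proof.

### 4.3 Two explicit regimes

Write $(\Gamma z)(j)=\min_i\{z(i)+\beta(i,j)\}$. The corollaries below are in the setting of Theorem 1 and are proved in Appendix B.

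**Corollary 1 (Rare departures).** *Suppose that the total rate out of $h$ is $o(1/L)$; the other rates may be larger. Then*

$$W(h)=\min\big\{t\ge0:\ \exists v\in\mathcal D_h,\ \ tv(j)\ge L-\Gamma\alpha(j)-\beta(j,\mathrm{Alt}(h))\ \ \forall j\ne h\big\}+o(L).\tag{5}$$

*If there is no carryover, $\alpha/L\to\kappa$, and $\beta/L\to\gamma$, put $\kappa^*(j)=\min_i\{\kappa(i)+\gamma(i,j)\}$. Then $W(h)/L$ converges to*

$$\min_{x\ge0}\Big\{\sum_\sigma c_\sigma x_\sigma:\ \sum_\sigma x_\sigma d_\sigma(h,j)\ge\big[1-\kappa^*(j)-\gamma(j,\mathrm{Alt}(h))\big]_+\ \ \forall j\ne h\Big\}.\tag{6}$$

When $Q=0$, program (6) is (1), and Theorem 1 recovers the stable-episode theorem.

**Corollary 2 (Recording changes during diagnosis).** *Let $\mathcal H=\{0,1\}\times\mathcal R$ and $a^\star(g,r)=g$. Let the goal be constant and the recording state have generator $\theta Q_0$, where $Q_0$ is fixed and irreducible, $\theta\to0$, and $\log(1/\theta)=o(L)$. For true goal $g$, let $\pi'$ be the prior mass of goal $1-g$, and put*

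$$b=[L-\log(1/\pi')]_+,\qquad \mu_r=\max_{v\in\mathcal D_{(g,r)}}\min_{r'}v(1-g,r'),\qquad D=\operatorname{diag}(1/\mu_r).$$

*Then*

$$W(g,r)=\int_0^b\big(e^{s\theta DQ_0}D\mathbf 1\big)(r)\,ds+o(L).\tag{7}$$

If $\theta L\to0$, this is $b/\mu_r+o(L)$. If $\theta L\to\infty$, it is $b/\sum_r\varpi(r)\mu_r+o(L)$, where $\varpi$ is stationary for $Q_0$. The retained recording belief does not appear in either case, or anywhere between them.

### 4.4 What remains of the reuse benefit

Consider the example of Anonymous (2027, Theorem 3). Three binary-symmetric tests, each with divergence $d$, measure $g\oplus r$, $r$, and $g$ at costs $1$, $M>0$, and $K\ge1$. The action is $g$. Under the prior, $g$ is uniform and independent of $r$, and $\pi(r=1)=\delta^\kappa/(1+\delta^\kappa)$ with $\kappa\ge0$.

**Corollary 3 (The hazard caps reuse).** *Let $r$ flip at any rate $\theta\to0$ with $\log(1/\theta)/L\to\gamma\in[0,\infty]$. The optimal leading coefficient from state $(0,0)$ is*

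$$\frac{1+[1-\min\{\kappa,\gamma\}]_+\min\{M,K-1\}}{d}.\tag{8}$$

The stable formula is the case $\gamma=\infty$. For $\theta=L^{-2}$ and $\kappa\ge1$, the probability of any change during diagnosis tends to zero. Nevertheless the cost is that of a global reset, which is $\min\{M+1,K\}$ times the stable prediction.

**A hesitating user.** Take a uniform prior on three states and one unit-cost protocol that separates them. States $h$ and $u$ prescribe one action, and $l$ prescribes another. The only transition is $u\to l$, at rate $1/L$. By (6), the coefficient at $h$ is $1/\min\{d(h,u),d(h,l)\}$, whereas (1) gives $1/d(h,l)$. The controller must rule out $u$ although its action agrees with that of $h$.

From $u$, a plan must wait for the change and then rule out the constant paths at $u$ and $h$. With $E$ a standard exponential variable, (4) gives the coefficient

$$1+\mathbb E\max\Big\{\frac1{d(l,u)},\ \frac{1-E\,d(u,h)}{d(l,h)}\Big\}.$$

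## 5 A Guided Diagnostic Policy

The policy has one small parameter $\eta$. Set

$$n=\eta^{-32},\qquad N=\lceil L/(\eta n)\rceil,\qquad I_k=[kn,(k+1)n).\tag{9}$$

Block $k$ consists of the protocols started in $I_k$. Choose a finite $\eta^2$-net $\mathcal N_h\subset\mathcal D_h$ containing $\bar v_h$.

**Plan.** Consider a fully observed problem on pairs $(h,z)$ with $z=\Gamma z\in[0,\infty]^{\mathcal H}$. Choosing $u\in\mathcal N_h$ costs $n$ and leads to $(h',\Gamma(z+nu))$, where $h'\sim e^{nQ}(h,\cdot)$. A pair is terminal if $h$ is settled and $z\ge(1+2\eta)L$ on $\mathrm{Alt}(h)$. Let $U(h,z)$ be the least expected cost of reaching a terminal pair. Costs are nonnegative, action sets are finite, and only countably many pairs are reachable from any start. Hence the Bellman equation holds at nonterminal pairs (Strauch, 1966):

$$U(h,z)=n+\min_{u\in\mathcal N_h}\mathbb E\,U\big(h',\Gamma(z+nu)\big).\tag{10}$$

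Let $u^\star(h,z)$ be a minimizer, and let it equal $\bar v_h$ at terminal pairs.

**Probe.** Maintain a guide vector, starting from $\widehat z_0=\Gamma\alpha$. In block $k$, run a short pilot to obtain an estimate $\widehat h_k$, then collect evidence at rate $u^\star(\widehat h_k,\widehat z_k)$. Precisely, use the design of Lemma 1(b) for the family $(u^\star(h,\widehat z_k))_h$. Update

$$\widehat z_{k+1}=\Gamma\big(\widehat z_k+nu^\star(\widehat h_k,\widehat z_k)\big).\tag{11}$$

**Verify or restart.** After each protocol, execute an action if its exact posterior probability is at least $1-\delta$. If $N$ blocks pass without execution, start a new round with the current joint posterior as the prior.

The guide only selects protocols. A mistaken pilot therefore affects cost but cannot invalidate the error guarantee.

## 6 Discussion and Limitations

Theorem 1 is a leading-order result and gives no rate for $\varepsilon$. For a fixed hypothesis and independent protocols, the second-order results cited in Section 2 are sharper. The policy establishes attainability, and its constants are impractical. With hidden carryover, we describe $\mathcal D_h$ through polytopes that approximate it to within $O(1/t)$, rather than in closed form.

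The model must be known, and protocols may influence the carryover but not $H_t$. Changes at a nonvanishing rate are covered when they preserve the action and can be placed in the carryover variable under (A1)–(A2). Assumption (A3) excludes the boundary $\rho(h)=L+o(L)$, where a last-moment change of action has the same exponential order as the permitted error.

## 7 Conclusion

When the state can change during diagnosis, the optimal cost is the expected time needed to raise every wrong-action path to cost $\log(1/\delta)$. The stable allocation program is the case in which only constant paths have finite price. Retained evidence helps at leading order only to the extent that a change invalidating it is also improbable on the scale of $\delta$.

## References

Anonymous. Let Me Change My Mind: Decision-Relevant Evidence Reuse for Brain–AI Interfaces. Submission to ICLR, 2027.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

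S. Dayanik and K. Yamazaki. Detection and identification of changes of hidden Markov chains: Asymptotic theory. *Statistical Inference for Stochastic Processes*, 25:261–301, 2022.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

C.-D. Fuh. SPRT and CUSUM in hidden Markov models. *Annals of Statistics*, 31:942–977, 2003.

O. Hijab. Asymptotic Bayesian estimation of a first order equation with small diffusion. *Annals of Probability*, 12, 1984.

Y. Hou, V. Y. F. Tan, and Z. Zhong. Almost minimax optimal best arm identification in piecewise stationary linear bandits. arXiv:2410.07638, 2024.

R. Keener. Second order efficiency in the sequential design of experiments. *Annals of Statistics*, 12:510–532, 1984.

R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 63, 1996.

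J. Kiefer and J. Sacks. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 34, 1963.

N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

S. P. Lalley and G. Lorden. A control problem arising in the sequential design of experiments. *Annals of Probability*, 14, 1986.

M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 41, 2013.

S. Nitinawarat and V. V. Veeravalli. Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost. arXiv:1310.1844, 2013.

C. Peng and J. Cheng. Beyond KL divergence in sequential experiment design. arXiv:2612.34882, 2026.

L. K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM Journal on Control and Optimization*, 18, 1980.

R. E. Strauch. Negative dynamic programming. *Annals of Mathematical Statistics*, 37, 1966.

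V. V. Veeravalli, G. Fellouris, and G. V. Moustakides. Quickest change detection with controlled sensing. *IEEE Journal on Selected Areas in Information Theory*, 5, 2024.

A. J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13, 1967.

## A Conventions and Proof of the Main Theorem

The constant $B$ may change between occurrences. It depends only on the observation model, $\eta_0$, and $A_0$, and never on $\eta$. We fix a sufficiently small $\eta<\eta_0/5$ and use (9). Terms $o(1)$ and $o(L)$ refer to $(\delta,\lambda)\to(0,0)$ with $\eta$ fixed. They are uniform over priors, admissible generators, and policies. Put $\Lambda=\log(1/\lambda)$, so that every jump has price at least $\Lambda\to\infty$.

### A.1 Proof of Proposition 1

By (A1), any product of $k$ protocol matrices, even from different states, has row sums in $[e^{-Bk},1]$. For words of length $s_0$, the rows of $P_h^w$ are entrywise within a constant factor of one another. Factoring off the first $s_0$ letters, and treating the finitely many shorter words directly, gives

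$$B^{-1}p_h(w)\le\nu P_h^w\mathbf 1\le Bp_h(w)\tag{12}$$

for all words $w$ and laws $\nu$. Consequently,

$$|\ell_h(ww')-\ell_h(w)-\ell_h(w')|\le B,\qquad|\ell_h(w)|\le B\operatorname{length}(w).\tag{13}$$

Fix $h$ and $\phi$ with $\|\phi\|_1\le1$, and let $f_t(\nu)=\max\{\langle\phi,v\rangle:v\in\mathcal D_h(t,\nu)\}$. This is a maximum of finitely many linear functions of $\nu$, so it is convex and continuous. Truncating or extending a design gives $|f_t(\nu)-f_{t'}(\nu)|\le B(1+|t-t'|)$.

**The initial carryover has bounded effect.** Let $f^+$ and $f^-$ be the maximum and minimum of $f_t$, attained at $\nu^+$ and $\nu^-$. We claim that $f^+-f^-\le B$. This is immediate for $t\le s_0c_{\max}$.

Otherwise, take the first $s_0$ steps of a deterministic design optimal for $\nu^+$. Let $\nu_w^\pm$ be the conditional carryover law after the resulting word $w$, starting from $\nu^\pm$. The same steps are available from $\nu^-$, so (13) gives

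$$f^+\le\mathbb E_{\nu^+}f_t(\nu_w^+)+B,\qquad f^-\ge\mathbb E_{\nu^-}f_t(\nu_w^-)-B.$$

Each resulting word has probability at least $e^{-Bs_0}$ under both laws. Since $f^-\le f_t\le f^+$, each satisfies $f_t(\nu_w^+)\ge f^+-B$ and $f_t(\nu_w^-)\le f^-+B$. By (A1), $\nu_w^+\ge\epsilon_1\nu_w^-$ entrywise for a constant $\epsilon_1\in(0,1)$. Convexity now yields

$$f^+-B\le f_t(\nu_w^+)\le\epsilon_1(f^-+B)+(1-\epsilon_1)f^+,$$

which proves the claim.

**Passing to rates.** Split a design at time $t$. The claim and (13) give $|f_{t+t'}(\nu_0)-f_t(\nu_0)-f_{t'}(\nu_0)|\le B$. Apply Fekete's lemma to the locally bounded subadditive functions $B\pm f_t(\nu_0)$. It gives a limit $f(\phi)=\lim_tf_t(\nu_0)/t$, and with the claim, $|f_t(\nu)-tf(\phi)|\le B$ for all $t,\nu$.

As a finite limit of support functions, $f$ is the support function of a compact convex set $\mathcal D_h$. The last inequality is the required Hausdorff bound. For $\nu=\nu_0$ and a deterministic design, each coordinate of $\mathbb E\ell_h(w)$ is a KL divergence. Together with (13), this gives $\mathcal D_h\subset[0,b_0]^{\mathcal H}$. □

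### A.2 Evidence in one block

**Lemma 1.** *Let $t\in(n-c_{\max},n]$. The following bounds hold for every frozen state $h$ and every initial carryover law.*

*(a) Every design of length $t$ has $\mathbb E\operatorname{dist}(\ell_h(w),n\mathcal D_h)\le B\eta^4n$.*

*(b) For every family $(v_i)\in\prod_i\mathcal D_i$, there are a design of length $t$ and an estimator $\widehat h$, depending on neither $h$ nor the carryover law, with*

$$\Pr(\widehat h\ne h)\le B\eta^4,\qquad\mathbb E|\ell_h(w)-nv_h|\le B\eta^4n.$$

*Proof.* For any large $s$, cut $[0,s)$ into $k=\lceil\sqrt s\rceil$ equal pieces, with words $w^1,\dots,w^k$. By Proposition 1, the conditional mean of $\ell_h(w^i)$ given the past is within $B$ of $(s/k)\mathcal D_h$. The centered terms are martingale differences bounded by $B\sqrt s$, so their sum has expected norm at most $Bs^{3/4}$. Convexity and (13) give $\mathbb E\operatorname{dist}(\ell_h(w),s\mathcal D_h)\le Bs^{3/4}$. Since $\eta^4=n^{-1/8}$, this proves (a).

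Given $v\in\mathcal D_h$, Proposition 1 also lets us choose, in each piece, a design whose conditional mean under $(h,\nu_0)$ is within $B$ of $(s/k)v$. The resulting design $S(h,v,s)$ satisfies

$$\mathbb E|\ell_h(w)-sv|\le Bs^{3/4}\tag{14}$$

under $(h,\nu_0)$. By (12), it does so under every $(h,\nu)$.

For the pilot, run $S(i,\bar v_i,\sqrt n)$ for each $i$ in turn. Say that $i$ passes if its own word has $\ell_i(w)(j)\ge\mu\sqrt n/2$ for all $j\ne i$. By (14) and Markov's inequality, the true state fails with probability at most $Bn^{-1/8}$. For $i\ne h$, the ratio $p_i(w)/p_h(w)$ has mean one under $(h,\nu_0)$. By (12), $i$ therefore passes with probability at most $Be^{-\mu\sqrt n/2}$.

Let $\widehat h$ be the first state that passes, or any fixed state if none does. Run $S(\widehat h,v_{\widehat h},\cdot)$ for the remaining time. The pilot contributes $O(\sqrt n)$ to the expected deviation, (14) contributes $O(n^{3/4})$, and misidentification contributes $O(n^{7/8})$. This proves (b). □

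**Frozen words.** To use Lemma 1 when the state moves, generate all randomness other than $H$ from an independent seed, with fresh coordinates for each block. Let $w_k$ be the actual word of block $k$. Let $\widetilde w_k$ be the word that the same seed would produce if the state stayed at $H_{kn}$ throughout $I_k$.

Then $\widetilde w_k$ depends only on the seed and on the path up to $kn$. Lemma 1 applies to it conditionally on the field $\mathcal F_k$ generated by that path, the initial carryover, and the seeds of earlier blocks. Moreover,

$$\Pr(H\text{ jumps in }I_k\mid\mathcal F_k)\le m\lambda n=o(1),\tag{15}$$

and $w_k=\widetilde w_k$ when there is no such jump.

### A.3 Path costs and completion

This subsection holds with any vector in $[0,\infty]^{\mathcal H}$ in place of $\alpha$.

Appending jumps at time $t$ shows that $z_t=\Gamma z_t$. Moving all jumps after time $t$ back to $t$ shows that $z_t(j)$ is nondecreasing in $t$. If $v_s=u$ on $I_k$, then

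$$z_{(k+1)n}=\Gamma(z_{kn}+nu),\tag{16}$$

because a path does best by spending the whole block in the visited state with smallest $u$. The map $\Gamma$ is nonexpansive in the maximum norm, with equal infinite coordinates at distance zero.

If $z,z'$ are driven by rate processes $v,v'$, then for $t\le Nn$,

$$|z_t\wedge2L-z_t'\wedge2L|\le\sum_{k<N}\Big|\int_{I_k}(v_s-v_s')\,ds\Big|+o(L).\tag{17}$$

Indeed, a path of cost at most $2L+1$ has at most $(2L+1)/\Lambda=o(L)$ jumps. On a complete block without a jump, its two running costs differ by at most the corresponding summand. On any other block they differ by at most $b_0n$.

**Lemma 2 (Completion).** *Let $L'\le(1+\eta_0)L$, and use $v_t=\bar v_{H_t}$ after a stopping time $\tau$. The conditional expected additional time to $L'$-certification is at most $BL$. If $\tau$ is $(L'-s)$-certified, where $0\le s\le L$, it is at most $s/\mu+n+1$. The same bounds hold when $\tau$ and certification are restricted to multiples of $n$ and the rate on $I_k$ is $\bar v_{H_{kn}}$.*

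*Proof.* Let $G$ be the set of settled states with a given action. A jump from $G$ to another action has price at least $(1+\eta_0)L$. A jump from $i\in G$ to an unsettled $j$ with the same action has price at least $\rho(i)-\rho(j)\ge2\eta_0L$. So the total rate out of $G$ is at most $m\delta^{2\eta_0}$, and the chain leaves $G$ within a window of length $O(L)$ with probability $o(1/L)$.

Suppose that on $[t,t']$ the rates belong to $\{\bar v_i:i\in G\}$. For $j$ with another action,

$$z_{t'}(j)\ge\min\{(1+\eta_0)L,\ z_t(j)+\mu(t'-t)\}.\tag{18}$$

To see this, take a candidate path ending in $j$. If it visits $G$, its later jumps cost at least $(1+\eta_0)L$. If it does not, it pays running cost at least $\mu(t'-t)$ in the window, and its remaining cost is at least $z_t(j)$.

For the first bound, wait for a settled state and then for a further $2L/\mu+2n$. This attempt has expected length at most $BL$ by (A3). By (18) it succeeds with probability $1-o(1/L)$, on or off the grid. Repeat it upon failure.

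For the second bound, use a window of length $s/\mu$, rounded up to the grid if necessary. Failure contributes $o(1/L)\cdot BL\le1$. □

In particular, $W\le BL$ and $U\le BL$. Also,

$$|U(h,z)-U(h,z')|\le B(|z-z'|+n)\qquad\text{when }|z-z'|\le L.\tag{19}$$

For (19), apply from $z$ the controls that are optimal from $z'$. By nonexpansiveness, the shortfall at their terminal time is at most $|z-z'|$, and Lemma 2 completes it.

### A.4 The posterior follows the cheapest path

Let $\Pi_t$ be the posterior law of $H_t$ at a decision time $t$.

**Lemma 3.** *Take any sampling rule and any random rate process $v$, not necessarily adapted. Suppose that*

$$\Delta:=\sum_{k<N}\Big|\ell_{H_{kn}}(w_k)-\int_{I_k}v_s\,ds\Big|\quad\text{satisfies}\quad\mathbb E_\pi\Delta\le B\eta^3L+o(L).\tag{20}$$

*Then there is an event $\mathcal G$ with $\Pr_\pi(\mathcal G^c)\le B\eta^2+o(1)$ on which, for all decision times $t\le L/\eta$ and all $j$,*

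$$z_t(H_t)\le\eta L,\qquad\big|(-\log\Pi_t(j))\wedge2L-z_t(j)\wedge2L\big|\le\eta L.\tag{21}$$

*Proof.* Fix a realization and a decision time $t\le L/\eta$. The observed word fixes the start time of every protocol. Let $\mathcal L(\xi)$ be the likelihood of its outcomes given a state path $\xi$. Selection probabilities cancel in Bayes' formula, so $\Pi_t(j)$ is proportional to the integral of $\mathcal L(\xi)$ over paths ending in $j$, under the prior path law.

**Likelihood of one path.** Put $Y=\sum_{k<\lfloor t/n\rfloor}\log p_{H_{kn}}(w_k)$, and factor $\mathcal L(\xi)$ into conditional block likelihoods. By (12), a complete block on which $\xi$ equals $i$ contributes $\log p_i(w_k)+O(1)$ to $\log\mathcal L(\xi)$. Any other block contributes $O(n)$. Hence, if $\xi$ has $J$ jumps,

$$\Big|\log\mathcal L(\xi)-Y+\int_0^tv_s(\xi_s)\,ds\Big|\le\Delta+BN+Bn(J+1).$$

The prior density of $\xi$, with respect to Lebesgue measure on its ordered jump times, is $\pi(j_0)\prod_iq(j_{i-1},j_i)$ times a holding factor in $[e^{-m\lambda t},1]$. Thus $\Pi_t(j)\propto F(j)$, where $F(j)$ sums over state sequences ending in $j$, and integrates over jump times, a quantity between

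$$\exp\{-I(\xi)-BnJ-e_0\}\quad\text{and}\quad\exp\{-I(\xi)+BnJ+e_0\}.$$

Here $e_0=\Delta+BN+o(L)$.

**Upper bound on $F$.** Let $\zeta=\Lambda^{-1/2}$. Since $I(\xi)\ge z_t(j)$ and $I(\xi)\ge\Lambda J$, we have $I(\xi)\ge(1-\zeta)z_t(j)+\sqrt\Lambda J$. There are at most $m^J$ state sequences with $J$ jumps ending in $j$, and their jump times have volume $t^J/J!$. Summing over $J$ gives

$$\log F(j)\le-(1-\zeta)z_t(j)+e_0+mt\,e^{Bn-\sqrt\Lambda}\le-(z_t(j)\wedge2L)+e_0+o(L).\tag{22}$$

**Lower bound on $F$.** Suppose that $z_t(j)\le2L$, and take a path ending in $j$ with cost at most $z_t(j)+1$. It has $J\le(2L+1)/\Lambda=o(L)$ jumps. Since $t\ge c_{\min}=\min_\sigma c_\sigma$, we can partition $[0,t]$ into cells with lengths in $[c_{\min},2c_{\min}]$.

Delete every loop that the path makes within one cell. A deletion saves at least $\Lambda$ and adds at most $2b_0c_{\min}$, so it does not increase the cost. Each cell now contains fewer than $m$ jumps.

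Vary the jump times within their cells, preserving their order. The resulting set has volume at least $(c_{\min}/m)^J$, where $J$ now counts the remaining jumps, and the cost changes by at most $BJ$. Therefore

$$\log F(j)\ge-z_t(j)-e_0-o(L).\tag{23}$$

**Normalization.** Let $R$ be the cost $I$ of the true path on $[0,L/\eta]$, so that $z_t(H_t)\le R$. If $R\le2L$, then (22) for all states and (23) for $H_t$ give $|\log\sum_jF(j)|\le R+e_0+o(L)$. The difference in (21) is then at most $R+2e_0+o(L)$. If $R>2L$, this bound is trivial.

It remains to bound $R$. The initial price has mean at most $\log m$. The jump prices have total mean at most $m\lambda\Lambda L/\eta=o(L)$. Since $\ell_h(w)(h)=0$, the running cost on blocks without a true jump is at most $\Delta$. By (15), the other blocks contribute $o(L)$ in mean. So $\mathbb E_\pi(R+2e_0)\le B\eta^3L+o(L)$. This random bound does not depend on $t$ or $j$, and Markov's inequality proves (21). □

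### A.5 Proof of Theorem 1: the lower bound

Take a Bayes-$\delta$-correct policy, and continue sampling arbitrarily after it stops. Let $u_k$ be a point of $\mathcal D_{H_{kn}}$ nearest to $\ell_{H_{kn}}(\widetilde w_k)/n$. For $t\in I_k$, set $v_t=u_k$ if $H_t=H_{kn}$, and $v_t=\bar v_{H_t}$ otherwise.

Given the seed, these rates are nonanticipating and $C$ is a stopping time of the chain. Lemma 1(a) and (15) give (20), so Lemma 3 applies.

By (2), the posterior error of $\widehat a$ has mean at most $\delta$. It therefore exceeds $\delta^{1-\eta}$ with probability at most $\delta^\eta$. Consider the event on which $\mathcal G$ holds, $C\le L/\eta$, the action is correct, and its posterior error is at most $\delta^{1-\eta}$. On this event, (21) gives

$$z_C(j)\ge(1-2\eta)L\quad\text{for }j\in\mathrm{Alt}(H_C),\qquad z_C(H_C)\le\eta L.$$

Since $z_C=\Gamma z_C$, it follows that $\rho(H_C)\ge(1-3\eta)L$. By (A3), $H_C$ is settled. Hence $C$ is $(1-2\eta)L$-certified.

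Form a plan that uses $v$ until $C\wedge(L/\eta)$ and then completes to level $L$. Lemma 2 and Markov's inequality give

$$W(h)\le\mathbb E_hC+\frac{2\eta L}{\mu}+n+1+BL\Big(\frac{\eta\,\mathbb E_hC}{L}+\frac{B\eta^2+o(1)}{\pi(h)}\Big).$$

We may assume that $\mathbb E_hC\le W(h)\le BL$, since otherwise there is nothing to prove. Therefore

$$\mathbb E_hC\ge W(h)-\frac{B\eta L+o(L)}{\pi(h)}.\tag{24}$$

### A.6 Proof of Theorem 1: the guided policy

**The grid loses little.** We first show that

$$U(h,\Gamma\alpha)\le W(h)+B\eta L+o(L).\tag{25}$$

Take a certifying plan $(v,T)$ with $\mathbb E_hT\le W(h)+1$. At time $kn$, average the rates that it would use on $I_k$ if the chain made no further jump. By convexity, this average lies in $\mathcal D_{H_{kn}}$. Let $u_k$ be a nearest point of $\mathcal N_{H_{kn}}$. By (15),

$$\sum_{k<N}\Big|\int_{I_k}v_s\,ds-nu_k\Big|\le2\eta L$$

with probability $1-o(1)$. Also, $T\le L/\eta$ with probability at least $1-B\eta$, and a jump between $T$ and the next grid time has probability $o(1)$.

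Use the controls $u_k$ until $\tau=n\lceil(T\wedge L/\eta)/n\rceil$. By (17) and monotonicity, $\tau$ is $(1-3\eta)L$-certified for these controls with probability at least $1-B\eta-o(1)$. Complete to level $(1+2\eta)L$ by the grid version of Lemma 2. The expected total time is at most the right side of (25).

By (10) and (16), elapsed time plus $U$ is a submartingale up to termination under any nonanticipating grid controls. Since $U$ is bounded, $U(h,\Gamma\alpha)$ is at most this expected time. This proves (25).

**Mistaken pilots lose little.** Run the probing rule of Section 5 indefinitely, without stopping or restarting. Let $k^\star$ be the first $k$ for which $(H_{kn},\widehat z_k)$ is terminal. The controller need not observe $k^\star$.

The guide $\widehat z_k$ is $\mathcal F_k$-measurable. Lemma 1(b) and (15) give $\Pr(\widehat h_k\ne H_{kn}\mid\mathcal F_k)\le B\eta^4+o(1)$. A mistake moves $\widehat z_{k+1}$ by at most $b_0n$ from the update prescribed by (10). By (19), it changes $U$ by at most $Bn$. Hence, on $\{k<k^\star\}$,

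$$\mathbb E\big[U(H_{(k+1)n},\widehat z_{k+1})\mid\mathcal F_k\big]\le U(H_{kn},\widehat z_k)-(1-\eta)n.$$

Summing, and using $U\ge0$ and (25), gives

$$n\,\mathbb E_hk^\star\le W(h)+B\eta L+o(L)\tag{26}$$

for every $h$ with $\pi(h)>0$.

**The posterior confirms the guide.** Put $v_t=u^\star(\widehat h_k,\widehat z_k)$ on $I_k$. By (16), $z_{kn}=\widehat z_k$. Lemma 1(b) and (15) give (20), so Lemma 3 applies.

Suppose that $\mathcal G$ holds and $nk^\star\le L/\eta-c_{\max}$. At the first decision time $t\ge nk^\star$, monotonicity gives $z_t\ge(1+2\eta)L$ on $\mathrm{Alt}(H_{nk^\star})$. By (21), that set has posterior mass at most $m\delta^{1+\eta}\le\delta$. The policy has therefore stopped by time $t$.

A round never lasts longer than $L/\eta+n+c_{\max}$. Its duration $C_1$ thus satisfies, in all cases,

$$C_1\le nk^\star+n+2c_{\max}+(L/\eta)\mathbf 1_{\mathcal G^c}.$$

Together with (26) and Lemma 3, this yields

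$$\mathbb E_hC_1\le W(h)+\frac{B\eta L+o(L)}{\pi(h)},\qquad\mathbb E_\pi C_1\le BL,\qquad\Pr\nolimits_\pi(\text{restart})\le B\eta.\tag{27}$$

**Restarts.** Conditional on the history at a restart, the process is the same model with a new prior. Since (27) is uniform over priors, all later rounds together cost at most $BL\sum_{i\ge1}(B\eta)^i\le B\eta L$ in $\pi$-expectation. Under $h$ they cost at most $B\eta L/\pi(h)$.

The policy thus stops almost surely. Its terminal posterior error is at most $\delta$, so it satisfies (2). Moreover,

$$\mathbb E_hC\le W(h)+\frac{B\eta L+o(L)}{\pi(h)}.\tag{28}$$

For each fixed small $\eta$, the errors in (24) and (28) are at most $B\eta L/\pi(h)$ once $\delta$ and $\lambda$ are small enough. Letting $\eta$ tend to zero sufficiently slowly with $(\delta,\lambda)$ proves Theorem 1. □

## B Evaluation of the Cost

### B.1 Proof of Corollary 1

The mean holding time at $h$ eventually exceeds $A_0L$, so (A3) makes $h$ settled. Let $t_0\le L/\mu$ be the minimum in (5). With probability $1-o(1)$, the chain stays at $h$ until $L/\mu$.

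On that event, suppose that a plan certifies at $T\le L/\mu$. Its average rate $v$ over $[0,T]$ lies in $\mathcal D_h$; if $T=0$, take any $v\in\mathcal D_h$. For each $j$, consider the path that reaches $j$ most cheaply at time $0$, stays there, and moves most cheaply to $\mathrm{Alt}(h)$ at time $T$. Its cost is

$$\Gamma\alpha(j)+Tv(j)+\beta(j,\mathrm{Alt}(h)).\tag{29}$$

Certification makes this at least $L$ for every $j$, so $T\ge t_0$. If $T>L/\mu$, then $T\ge t_0$ as well. Hence $W(h)\ge t_0-o(L)$.

Conversely, use a constant rate $v$ attaining (5) while the chain stays at $h$. A path ending in $\mathrm{Alt}(h)$ at time $t_0$ costs at least (29) with $T=t_0$, where $j$ is its visited state with smallest $v(j)$. This is at least $L$: by (5) if $j\ne h$, and because $h$ is settled if $j=h$. If the chain jumps first, use Lemma 2. Hence $W(h)\le t_0+o(L)$.

Without carryover, $t\mathcal D_h=\{\sum_\sigma x_\sigma d_\sigma(h,\cdot):x\ge0,\ \sum_\sigma c_\sigma x_\sigma=t\}$. Adding a multiple of $\bar v_h$ shows that the value is $1/\mu$-Lipschitz in the positive parts of the targets. Dividing by $L$ gives (6). □

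### B.2 Proof of Corollary 2

All states are settled. Let $r_t$ be the true recording state, let $S_t=\int_0^t\mu_{r_s}ds$, and let $T_b$ be the time at which $S$ reaches $b$. Since $\mu_r\ge\mu$, we have $T_b\le L/\mu$.

Use a rate attaining $\mu_{r_t}$ at each time. Every path with goal $1-g$ then costs at least $\log(1/\pi')+S_t$. Hence $W(g,r)\le\mathbb ET_b$.

For the converse, assume $b>0$ and take any certifying plan. Cut time into intervals of length $k$, where $\log(1/\theta)\ll k\ll\min\{L,1/\theta\}$. Start a candidate path in the most probable state with goal $1-g$. At the start of each interval, move it to the $r'$ that minimizes the integral of $v_s(1-g,r')$ over that interval.

Each move costs $O(\log(1/\theta))$ by irreducibility. On an interval where the true recording state is constantly $\tilde r$, the average rate lies in $\mathcal D_{(g,\tilde r)}$, so the running cost is at most $k\mu_{\tilde r}$. Let $J$ count the true jumps up to $L/\mu$. For all $t\le L/\mu$,

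$$\min_{r'}z_t(1-g,r')\le\log(1/\pi')+S_t+Z,\qquad Z=O\big((1+L/k)\log(1/\theta)+k(J+1)\big).$$

Since $\mathbb EJ=O(\theta L)$, we have $\mathbb EZ=o(L)$. Certification at $T\le L/\mu$ forces $S_T\ge b-Z$, and so $T\ge T_b-Z/\mu$. This also holds if $T>L/\mu$. Thus $W(g,r)=\mathbb ET_b+o(L)$.

On the clock $S$, the recording chain has generator $\theta DQ_0$, and real time passes at rate $1/\mu_r$ in state $r$. Integrating the expected rate over $[0,b]$ gives (7). □

### B.3 Proof of Corollary 3

For $s\in[0,1]$, the program solved by Anonymous (2027) is

$$\min_{x\ge0}\{x_P+Mx_R+Kx_G:\ x_P+x_G\ge1,\ x_R+x_G\ge s\}=1+s\min\{M,K-1\}.\tag{30}$$

One of $(1,s,0)$ and $(1-s,0,s)$ attains this value, and the dual vector $(1,\min\{M,K-1\})$ proves optimality.

If $\gamma>0$, Corollary 1 applies. We have $\kappa^*(1,0)=0$ and $\kappa^*(1,1)=\min\{\kappa,\gamma\}$. State $(0,1)$ imposes no constraint because it cannot reach the other goal. Program (6) is then (30) divided by $d$, with $s=[1-\min\{\kappa,\gamma\}]_+$.

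If $\gamma=0$, Corollary 2 applies with $b=L-\log2$. By symmetry and (30) with $s=1$, both recording states have $1/\mu_r=\min\{M+1,K\}/d$. Equation (7) again gives (8).

Since $\pi(0,0)\ge1/4$, Theorem 1 identifies this coefficient with the optimal cost. □
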